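\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}

\title[Sampling Rates for Cosparse Recovery]{A Short Proof of the Sampling Rates for Cosparse Recovery on Pixel and Voxel Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr bounded the number of linear measurements needed to determine a two- or three-dimensional image whose discrete gradient has $\ell$ vanishing entries. Their proof rests on the solution of an extremal problem for grid graphs by Bollob\'as and Leader. We give a self-contained proof of about one page. The edges on which the gradient vanishes are inserted one direction at a time. The factors by which the component of a vertex grows have a telescoping product, and one application of the inequality of arithmetic and geometric means bounds the degrees of freedom of the image. All constants of the original result are retained, and the argument covers every $\ell$ and every rectangular grid.
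\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview, Motivation}
A body made of a few homogeneous materials has a piecewise constant density. After discretization on a grid of dimension $d\in\{2,3\}$, this density is a vector $u\in\R^n$ whose gradient $\nabla u$ has a large number $\ell$ of zero entries. One therefore hopes to determine $u$ from a system $Au=b$ of only $m\ll n$ measurements, such as a few tomographic projections.

The number of measurements required is governed by the largest dimension $\kappa_\nabla(\ell)$ of a space of images on which $\ell$ prescribed entries of the gradient vanish. The main result of Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr \cite[Lemma~4.5, Cor.~4.6]{DPSS} is the estimate $\kappa_\nabla(\ell)\le K_d(\ell)$, where
\begin{subequations}\label{eq:K}
\begin{align}
K_2(\ell)&:=n-\frac12\Big(\ell+\sqrt{1+2\ell}\Big)+\frac12,\\
K_3(\ell)&:=n-\frac13\Big(\ell+\sqrt[3]{3\ell^2}+2\sqrt[3]{\ell/3}\Big)+\frac23,
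\end{align}
\end{subequations}
together with the sampling rates it implies. Under an independence assumption on $A$, uniqueness holds for $m\ge K_d(\ell)$ if the positions of the zeros are known, and for $m\ge 2K_d(\ell)$ if they are not. The estimate is stated there for grids with equal sides, with $\ell>4$ in 2D and $\ell>54$ in 3D. Our aim is to prove this result by a direct count.

\subsection{Related Work and Contribution}
The cosparse model, the function $\kappa_\nabla$ and its description by connected components are due to Nam, Davies, Elad and Gribonval \cite{Nam}, who also obtained essentially the 2D bound. The passage from dimensions to sampling rates comes from their paper and from Lu and Do \cite{LuDo}.

The proof in \cite{DPSS} quotes two theorems of Bollob\'as and Leader \cite{BL}, whose method is compression. The first bounds the number of edges spanned by $s$ vertices by a maximum of two terms, which then have to be compared. The second identifies extremal sets and is invoked to pass to connected edge sets. In 3D, a cubic equation is then solved by radicals and its root is expanded asymptotically.

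The relevant term of that maximum is $d(s-s^{1-1/d})$. The shortest derivation of this edge bound that we know from the literature counts edges along lines and then applies the Loomis--Whitney inequality \cite{LW} and the inequality of arithmetic and geometric means (AM--GM); see \cite[Sec.~3]{AL} and \cite[Sec.~4]{EFKY}. The Loomis--Whitney inequality is in turn proved by induction with H\"older's inequality, or by entropy. A related entropy argument for product graphs is given in \cite{DS}. These arguments bound edges in terms of vertices. To obtain \eqref{eq:K} from them, one still has to account for the number of components and to deal with the cubic.

We bound the number of edges directly by the \emph{rank} of the corresponding rows of $\nabla$. The rank is a sum over the vertices, the number of edges is at most another such sum, and we compare the two term by term. This needs no isoperimetric or projection inequality, no induction, no extremal sets and no reduction to the connected case. The solution of the cubic is replaced by the sum of three one-line inequalities.

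Two ideas in this count are borrowed. Counting along lines is taken from the Loomis--Whitney argument. Treating the coordinates successively, so that AM--GM applies to $d$ factors with a known product, is a discrete counterpart of Gromov's proof of the isoperimetric inequality by the Knothe map \cite{Knothe,Gromov}; see \cite{BE} for an exposition.

\subsection{Organization}
Section~\ref{sec:cosparse} proves the main result, Theorem~\ref{thm:main}; the new argument is in Section~\ref{sec:nabla}. For completeness, Section~\ref{sec:LP} proves the accompanying nullspace condition of \cite{DPSS}, which is independent of the main result. Section~\ref{sec:conclusion} concludes.

\subsection{Basic Notation}
Let $G=(V,E)$ be the grid graph on $V=\prod_{i=1}^d\{0,\dots,n_i-1\}$, and put $n=|V|$, $p=|E|$. An edge of \emph{direction} $i$ joins two vertices $v$ and $v+e^i$, where $e^i$ is the $i$-th unit vector. For $u\in\R^V=\R^n$, the entry of $\nabla u\in\R^p$ at this edge is $u(v+e^i)-u(v)$, and $\TV(u):=\|\nabla u\|_1$. A subscript $\Lambda\subseteq E$ selects the rows or entries indexed by $\Lambda$, and $\Lambda^c=E\setminus\Lambda$. Nullspaces are written $\Nul(\cdot)$. Isolated vertices count as connected components.

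\section{Co-Sparsity and Unique Reconstruction}\label{sec:cosparse}

\subsection{Definitions}
\begin{definition}[cosparsity, cosupport]
The \emph{cosupport} of $u\in\R^n$ is the set of edges at which $\nabla u$ vanishes, and its size is the \emph{cosparsity} of $u$. For $\Lambda\subseteq E$ and $0\le\ell\le p$, put
\[
\W_\Lambda:=\Nul(\nabla_\Lambda),\qquad
\kappa_\nabla(\ell):=\max_{|\Lambda|\ge\ell}\dim\W_\Lambda .
\]
\end{definition}

\begin{definition}[general position]\label{def:gp}
A matrix $A\in\R^{m\times n}$ is in \emph{general position} for a subspace $U\subseteq\R^n$ if $\dim A(U)=\min\{m,\dim U\}$.
\end{definition}

In other words, the rows of $A$ are as independent of the equations defining $U$ as the dimensions allow. For a given $U$, the exceptional matrices lie in the zero set of a nonzero polynomial, namely a maximal minor of $A|_U$. So almost every $A$ is in general position for all of the finitely many subspaces used below.

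\subsection{Basic Uniqueness Results}
We recall the standard dimension count of \cite{LuDo,Nam}, with its proof.

\begin{proposition}\label{prop:unique}
Let $A\in\R^{m\times n}$ and $b\in\R^m$.
\begin{enumerate}[(i)]
\item \emph{Known cosupport.} Let $|\Lambda|\ge\ell$ and let $A$ be in general position for $\W_\Lambda$. If $m\ge\kappa_\nabla(\ell)$, then $Au=b$ has at most one solution in $\W_\Lambda$.
\item \emph{Unknown cosupport.} Let $A$ be in general position for all $\W_\Lambda+\W_{\Lambda'}$ with $|\Lambda|,|\Lambda'|\ge\ell$. If $m\ge2\kappa_\nabla(\ell)$, then $Au=b$ has at most one solution of cosparsity at least $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
The difference of two such solutions lies in $\Nul(A)\cap U$. Here $U=\W_\Lambda$ in case (i), and $U=\W_\Lambda+\W_{\Lambda'}$ in case (ii), with $\Lambda,\Lambda'$ the two cosupports. In both cases $\dim U\le m$, so $A$ is injective on $U$.
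\end{proof}

\begin{remark}\label{rem:hypothesis}
In \cite{DPSS} the assumption on $A$ is worded as linear independence of all rows of $A$ and $\nabla$ together. That wording implies our assumptions: it forces $A$ to map $\Nul(\nabla)$, and hence each of the spaces $U\supseteq\Nul(\nabla)$ above, onto $\R^m$. Taken literally, however, it fails whenever $G$ contains a cycle (cf.\ \cite[Rem.~4.1]{DPSS}). Definition~\ref{def:gp} makes precise the generic independence intended in \cite[Sec.~3]{Nam}. As in \cite{DPSS}, no claim is made that a particular tomographic matrix satisfies the assumption.
\end{remark}

\subsection{Application to the Discrete Gradient}\label{sec:nabla}
It remains to estimate $\kappa_\nabla(\ell)$. The following lemma holds in every dimension $d\ge1$.

\begin{lemma}\label{lem:rank}
Let $\Lambda\subseteq E$ and $s:=1+\rank\nabla_\Lambda$. Then
\begin{equation}\label{eq:rank-bound}
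|\Lambda|\le d\,s\,\big(1-s^{-1/d}\big).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le i\le d$, let $G_i$ be the graph on $V$ formed by the edges of $\Lambda$ of directions $1,\dots,i$. Let $c_i(v)$ be the number of vertices in the component of $v$ in $G_i$. Thus $c_0(v)=1$.

A vector lies in $\W_\Lambda$ exactly when it is constant on each component $C$ of $G_d$. So $\dim\W_\Lambda$ is the number of these components, and
\begin{equation}\label{eq:rank-sum}
s-1=\sum_C\big(|C|-1\big)=\sum_{v\in V}\Big(1-\frac1{c_d(v)}\Big).
\end{equation}
The first equality also shows that $c_d(v)\le s$ for all $v$.

Now let $1\le i\le d$, let $C$ be a component of $G_i$, and let $v\in C$. The component of $v$ in $G_{i-1}$ lies in $C$ and has constant $i$-th coordinate. Hence $C$ meets at least $c_{i-1}(v)$ lines parallel to $e^i$. On each line that it meets, $C$ has fewer edges than vertices. Therefore $C$ has at most $|C|-c_{i-1}(v)$ edges of direction $i$. The average of this bound over $v\in C$ is $\sum_{v\in C}\big(1-c_{i-1}(v)/c_i(v)\big)$. Summing over $C$ and $i$ gives
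\begin{equation}\label{eq:edge-sum}
|\Lambda|\le\sum_{v\in V}\sum_{i=1}^d\Big(1-\frac{c_{i-1}(v)}{c_i(v)}\Big)
\le d\sum_{v\in V}\big(1-c_d(v)^{-1/d}\big).
\end{equation}
The second inequality is AM--GM, because the $d$ ratios have product $1/c_d(v)$.

Finally, $1-1/t=(1-t^{-1/d})\,\sigma(t)$, where $\sigma(t):=\sum_{j=0}^{d-1}t^{-j/d}$ is positive and nonincreasing for $t\geq1$. Since $c_d(v)\le s$, relations \eqref{eq:edge-sum} and \eqref{eq:rank-sum} yield
\[
|\Lambda|\le\frac{d}{\sigma(s)}\sum_{v\in V}\Big(1-\frac1{c_d(v)}\Big)
=\frac{d\,(s-1)}{\sigma(s)}=d\,s\,\big(1-s^{-1/d}\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every rectangular grid of dimension $d\in\{2,3\}$ and every $0\le\ell\le p$,
\begin{equation}\label{eq:main}
\kappa_\nabla(\ell)\le K_d(\ell).
\end{equation}
Consequently, under the respective general position assumption of Proposition~\ref{prop:unique}, a solution of $Au=b$ of cosparsity at least $\ell$ is unique if
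\[
m\ge K_d(\ell)\quad\text{(known cosupport)},\qquad
m\ge 2K_d(\ell)\quad\text{(unknown cosupport)}.
\]
\end{theorem}

\begin{proof}
Let $|\Lambda|\ge\ell$, $s=1+\rank\nabla_\Lambda$ and $x=s^{1/d}\ge1$. By Lemma~\ref{lem:rank}, $\ell\le d(x^d-x^{d-1})$.

For $d=2$ this says $\sqrt{1+2\ell}\le2x-1$. Adding $\ell\le2x^2-2x$ gives
\begin{equation}\label{eq:2D}
\ell+\sqrt{1+2\ell}\le2s-1.
\end{equation}

For $d=3$ it says that $y:=\sqrt[3]{\ell/3}$ satisfies $y\le x(1-1/x)^{1/3}$. For $0<a<1$, all nonconstant coefficients of the binomial series
$(1-t)^a=1-at-\frac{a(1-a)}2t^2-\cdots$
are negative, so its truncations are upper bounds on $[0,1]$. Taking $t=1/x$ and $a=\frac13,\frac23$, we obtain the first two of the inequalities
\[
y\le x-\tfrac13,\qquad
y^2\le x^2-\tfrac23x-\tfrac19,\qquad
y^3\le x^3-x^2 ,
\]
and the third is the bound we started from. Adding them with weights $2,3,3$ gives $2y+3y^2+3y^3\le3x^3-1$, that is,
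\begin{equation}\label{eq:3D}
\ell+\sqrt[3]{3\ell^2}+2\sqrt[3]{\ell/3}\le3s-1.
\end{equation}

Since $\dim\W_\Lambda=n+1-s$, each of \eqref{eq:2D} and \eqref{eq:3D} states that $\dim\W_\Lambda\le K_d(\ell)$. This proves \eqref{eq:main}, and uniqueness follows from Proposition~\ref{prop:unique}.
\end{proof}

\begin{remark}
If $\Lambda$ is the edge set of a subcube with $q$ vertices per side, then $s=q^d$ and $|\Lambda|=d(q^d-q^{d-1})$, so \eqref{eq:rank-bound} is an equality.
\end{remark}

\begin{remark}
For unknown cosupport, general position for the individual spaces $\W_\Lambda$ would not be enough. On the $7\times7$ grid, the images $u(i,j)=i$ and $u'(i,j)=j$ both have cosparsity $42$, and $2K_2(42)=57-\sqrt{85}<48$. Choose $A\in\R^{48\times49}$ with nullspace spanned by $u-u'$. No entry of $\nabla(u-u')$ vanishes, so $A$ is in general position for every $\W_\Lambda$. Nevertheless $Au=Au'$.
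\end{remark}

\section{Recovery by Linear Programming}\label{sec:LP}

In practice, one reconstructs by solving
\begin{equation}\label{eq:TV}
\min_u\TV(u)\qquad\text{s.t.}\quad Au=b,\quad u\ge0.
\end{equation}
This becomes a linear program if one writes $\nabla u=w^1-w^2$ with $w^1,w^2\ge0$ and minimizes the sum of the entries of $w^1+w^2$. For fixed $u$, the only optimal choice of $w^1,w^2$ consists of the positive and negative parts of $\nabla u$. The minimizers of the two problems thus correspond bijectively.

The following criterion is \cite[Cor.~5.3]{DPSS}, where it is derived from a uniqueness theorem for linear programs. It is a variant of \cite[Thm.~7]{Nam}. The proof below is the standard convexity argument, which \cite[Rem.~5.1]{DPSS} attributes to \cite{Nam}, and we claim no novelty for it. We say that $\ol u$ is \emph{recovered} if it is the unique minimizer of \eqref{eq:TV} for $b=A\ol u$. As in \cite{DPSS}, we consider \emph{positive} vectors, that is, vectors with all entries strictly positive.

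\begin{proposition}
A positive vector $\ol u$ with cosupport $\Lambda$ is recovered if and only if
\begin{equation}\label{eq:NSP}
\|(\nabla h)_\Lambda\|_1>\big\langle(\nabla h)_{\Lambda^c},\sign(\nabla\ol u)_{\Lambda^c}\big\rangle
\qquad\text{for all }h\in\Nul(A)\setminus\{0\}.
\end{equation}
All positive vectors of cosparsity $\ell$ are recovered if and only if \eqref{eq:NSP} holds for every set $\Lambda$ of size $\ell$ that occurs as a cosupport, and for every $\ol u\in\W_\Lambda$.
\end{proposition}

\begin{proof}
Let $h\in\Nul(A)\setminus\{0\}$ and $\varphi(t):=\TV(\ol u-th)$. For small $t>0$, the vector $\ol u-th$ is feasible and
\[
\varphi(t)-\varphi(0)=t\Big(\|(\nabla h)_\Lambda\|_1-\big\langle(\nabla h)_{\Lambda^c},\sign(\nabla\ol u)_{\Lambda^c}\big\rangle\Big).
\]
So recovery implies \eqref{eq:NSP}. Conversely, \eqref{eq:NSP} and the convexity of $\varphi$ give $\varphi(1)>\varphi(0)$, and every other feasible vector has the form $\ol u-h$.

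In the second assertion, sufficiency is now immediate. For necessity, let $z$ have cosupport $\Lambda$ and let $\ol u\in\W_\Lambda$. For small $\varepsilon>0$, both vectors $\ol u\pm\varepsilon z$ have cosupport $\Lambda$, and the sign vectors of their gradients have mean $\sign(\nabla\ol u)$. Adding a constant makes both vectors positive without changing their gradients. Hence both satisfy \eqref{eq:NSP}, and averaging gives \eqref{eq:NSP} for $\ol u$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The sampling rates of \cite{DPSS} follow, with their exact constants, from one inequality between the size and the rank of a set of grid edges. Its proof uses only two facts about the grid: the edges on an axis-parallel line form a path, and such a line meets each perpendicular hyperplane once. The scale factor observed in \cite{DPSS} between these rates and the empirical thresholds for tomographic matrices is a separate question, which we have not addressed.

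\begin{thebibliography}{NDEG13}

\bibitem[AL13]{AL}
G.~Agnarsson and K.~Lauria, \emph{Extremal subgraphs of the $d$-dimensional grid graph}, arXiv:1302.6517 (2013).

\bibitem[BE24]{BE}
S.~Brendle and M.~Eichmair, \emph{The isoperimetric inequality}, arXiv:2402.05429 (2024).

\bibitem[BL91]{BL}
B.~Bollob\'as and I.~Leader, \emph{Edge-isoperimetric inequalities in the grid}, Combinatorica \textbf{11} (1991), 299--314.

\bibitem[DPSS13]{DPSS}
A.~Deni\c{t}iu, S.~Petra, Cl.~Schn\"orr and Ch.~Schn\"orr, \emph{Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections}, arXiv:1311.0423 (2013).

\bibitem[DS24]{DS}
S.~Diskin and W.~Samotij, \emph{Isoperimetry in product graphs}, arXiv:2407.02058 (2024).

\bibitem[EFKY16]{EFKY}
D.~Ellis, E.~Friedgut, G.~Kindler and A.~Yehudayoff, \emph{Geometric stability via information theory}, Discrete Analysis 2016:10.

\bibitem[Gro86]{Gromov}
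M.~Gromov, \emph{Isoperimetric inequalities in Riemannian manifolds}, appendix to V.~D.~Milman and G.~Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math.\ 1200, Springer, 1986.

\bibitem[Kno57]{Knothe}
H.~Knothe, \emph{Contributions to the theory of convex bodies}, Michigan Math.\ J.\ \textbf{4} (1957), 39--52.

\bibitem[LD08]{LuDo}
Y.~M.~Lu and M.~N.~Do, \emph{A theory for sampling signals from a union of subspaces}, IEEE Trans.\ Signal Process.\ \textbf{56} (2008), 2334--2345.

\bibitem[LW49]{LW}
L.~H.~Loomis and H.~Whitney, \emph{An inequality related to the isoperimetric inequality}, Bull.\ Amer.\ Math.\ Soc.\ \textbf{55} (1949), 961--962.

\bibitem[NDEG13]{Nam}
S.~Nam, M.~E.~Davies, M.~Elad and R.~Gribonval, \emph{The cosparse analysis model and algorithms}, Appl.\ Comput.\ Harmon.\ Anal.\ \textbf{34} (2013), 30--56.

\end{thebibliography}

\end{document}
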